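\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sJ}{\mathsf{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
\Large\bf The Optimal Acceleration of Constrained Langevin Dynamics\\ by a Bounded Skew Reflection
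\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Skew-reflected non-reversible Langevin dynamics (SRNLD) samples a Gibbs distribution on a convex body, using an anti-symmetric matrix $J$ in both its drift and its reflection. Du, Feng, Tu, Wang and Zhu bounded its total variation distance to equilibrium by $\cK e^{-\rho t}$, with $\rho$ at least the reversible rate $\rho_0$, and left open how large the gain can be. We determine the largest possible gain up to universal constants. Under the constraint $\|J\|\le a$,
\[
\sup\ \rho/\rho_0\ \asymp\ (1+a^2)\,(\log\cK)^{\frac{2}{\pi}\arctan a}.
\]
This order is attained by truncated Gaussians and by uniform distributions on convex bodies. With a suitable non-convex potential, it is also attained on every prescribed smooth convex body of dimension at least three, with every prescribed constant $J$ of norm $a$. Hence a fixed, arbitrarily small $J$ can multiply the convergence rate by an arbitrarily large factor, at a cost in the prefactor that we identify. For unconstrained Gaussians in dimension $d$, the largest gain in spectral gap is of order $(1+a^2)d^{\frac{2}{\pi}\arctan a}$.
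\end{abstract}

\section{Introduction}\label{sec:intro}

The task in constrained sampling is to draw from a density
\begin{equation}
\mu(x)\propto e^{-f(x)},\qquad x\in\cC,
\end{equation}
where $\cC\subset\R^d$ is a convex body. Projected Langevin Monte Carlo \cite{BEL} does so by discretizing a reversible diffusion with normal reflection. On $\R^d$, a non-reversible drift that preserves $\mu$ never lowers the rate of convergence \cite{HHS93,HHS05}. Du, Feng, Tu, Wang and Zhu \cite{DFTWZ} brought this idea to convex bodies through the \emph{skew-reflected non-reversible Langevin dynamics} (SRNLD)
\begin{equation}\label{eq:sde}
dX_t=-(I+J(X_t))\nabla f(X_t)\,dt+\sqrt2\,dW_t+\nu^J(X_t)\,L(dt).
\end{equation}
Here $J$ is anti-symmetric, $L$ is the boundary local time, and $\nu^J$ is the unit vector along $(I+J)\nu$, where $\nu$ is the inner normal. Their main continuous-time result \cite[Theorem 2.11]{DFTWZ} has the form
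\begin{equation}\label{eq:form}
\sup_{X_0=x\in\cC}\mathrm{TV}(\mathrm{Law}(X_t),\mu)\le\cK e^{-\rho t},\qquad t\ge0,
\end{equation}
where the best exponent $\rho_J$ is at least the exponent $\rho_0$ of the reversible case $J=0$. The prefactor $\cK$ is not quantified, and the authors point out that it appears difficult to say by how much $\rho_J$ exceeds $\rho_0$.

Earlier work obtains large gains by letting the perturbation grow. For a Gaussian on $\R^d$ with precision matrix $H$, the best spectral gap over all constant $J$ is $\tr H/d$ \cite{LNP,WHC}, and the prefactor of such optimized linear dynamics is studied in \cite{AS}. Drifts of large amplitude are treated in \cite{FHPS,FLLX}. When $\|J\|\le a$ is fixed, the gains that we know of are constant factors. The gain stated for quadratic potentials in \cite[Proposition 2.16]{DFTWZ} is at most $1+a^2$, and \cite{ADW} obtains the factor $1+a^2$ for a stiff planar Gaussian. The subsequent work \cite{WTWZ} on SRNLD studies large deviations and asymptotic variance when $J\nu=0$.

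In this paper, we ask how far \eqref{eq:form} can be improved when $\|J\|\le a$. The angle between $\nu^J$ and $\nu$ is then at most $\arctan a$. The answer depends on this angle as a fraction of a right angle,
\begin{equation}\label{eq:alpha}
\alpha:=\frac2\pi\arctan a\in(0,1).
\end{equation}
We prove the following.
\begin{itemize}
\item Every bound \eqref{eq:form} with $\cK\ge4$ satisfies $\rho\le12(1+a^2)(\log\cK)^\alpha\rho_0$. This holds in every dimension, for non-convex $f$, and for state-dependent $J$ (Theorem~\ref{thm:upper}).
\item For every $a$ and $\cK$, this limit is attained up to a universal constant (Theorem~\ref{thm:lower}). One example is a truncated Gaussian. A second has $f=0$, so that the whole gain comes from the skew reflection. A third uses any prescribed body of dimension $d\ge3$ and any prescribed constant $J$. In particular, $\rho_J/\rho_0$ is not bounded by any function of $\|J\|$, even on the unit ball of $\R^3$.
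\item The smallest possible mixing time at accuracy $\varepsilon$ is of order $(\log\frac1\varepsilon)^{1-\alpha}/((1+a^2)\rho_0)$, whereas the reversible dynamics needs time at least $(\log\frac1\varepsilon)/\rho_0$ (Corollary~\ref{cor:mix}).
\item For Gaussians on $\R^d$, the largest gain in spectral gap under $\|J\|\le a$ is of order $(1+a^2)d^\alpha$ (Theorem~\ref{thm:gauss}).
\end{itemize}

The examples are the main contribution. The upper bound combines two known tools: a sector estimate, and the logarithmic convexity of holomorphic semigroups \cite{Miller,ACM}. It is also known that a non-reversible spectral gap can far exceed the inverse relaxation time; see \cite{Xu} and the shift register in \cite[Example 6]{EL}. That chain, however, has a sector angle tending to $\pi/2$, which corresponds to $a\to\infty$. We keep the angle fixed by taking a fractional power of a Jordan block, in the spirit of \cite{Kato61}. A Halmos dilation \cite{Halmos} then supplies the further factor $1+a^2$; its planar case is the stiff Gaussian of \cite{ADW}. The passage to dimension three is inspired by the realization of graphs by symmetric diffusions in \cite{CdV,CS}. Here the construction must also reproduce the non-symmetric part, without enlarging $J$, and preserve convergence from the worst starting point.

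Section~\ref{sec:main} states the results. Section~\ref{sec:upper} proves the upper bound, Section~\ref{sec:gauss} treats Gaussian targets, and Section~\ref{sec:transfer} transfers the Gaussian example to the other two classes. Section~\ref{sec:conclusion} concludes.

\section{Main Results}\label{sec:main}

We fix $a>0$ and define $\alpha$ by \eqref{eq:alpha}. We work in the setting of \cite{DFTWZ}, and make explicit the condition $\nabla\cdot J=0$ that is used there for the invariance of $\mu$.

\begin{assumption}[Domain]\label{as:domain}
$\cC\subset\R^d$ is compact and convex, with non-empty interior and $C^1$ boundary.
\end{assumption}

\begin{assumption}[Coefficients]\label{as:coef}
$\nabla f$ and $J$ are Lipschitz, $J^\top=-J$, $\nabla\cdot J=0$, and $\|J(x)\|\le a$ on $\cC$ in operator norm.
\end{assumption}

The generator of \eqref{eq:sde} is $\cL u=\Delta u-\langle\nabla u,(I+J)\nabla f\rangle$ with the boundary condition $\langle\nabla u,\nu^J\rangle=0$. We understand it weakly, as the operator associated with the form
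\begin{equation}
\mathcal E_J(u,v)=\int_\cC\langle\nabla u,(I+J)\nabla v\rangle\,d\mu,\qquad u,v\in H^1(\cC),
\end{equation}
and write $P_t=e^{t\cL}$. For smooth data, \eqref{eq:sde} is well posed \cite{LS}, and It\^o's formula identifies $P_t$ with its transition semigroup. We use the SDE itself only for smooth data.

Let $\Pi g=\int g\,d\mu$, and set
\[
\delta(t):=\|P_t-\Pi\|_{L^\infty(\mu)\to L^\infty(\mu)},\qquad
\delta_2(t):=\|P_t-\Pi\|_{L^2(\mu)\to L^2(\mu)}.
\]
Thus $\delta(t)$ is the left side of \eqref{eq:form}, with TV normalized as the $L^1$ distance. Both functions are non-increasing and submultiplicative, with $\delta\le2$ and $\delta_2\le1$. Interpolation between $L^1$ and $L^\infty$ gives
\begin{equation}\label{eq:interp}
\delta_2(t)^2\le2\delta(t).
\end{equation}
We call $(\cK,\rho)$, with $\rho>0$, a \emph{valid pair} if $\delta(t)\le\cK e^{-\rho t}$ for all $t\ge0$. The rate $\rho_J$ is the supremum of $\rho$ over valid pairs. The reversible rate is the spectral gap \cite[Lemma 2.14]{DFTWZ},
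\[
\rho_0=\inf_u\frac{\int|\nabla u|^2\,d\mu}{\mathrm{Var}_\mu(u)}>0,
\]
and $\delta_2(t)\le e^{-\rho_0t}$ for every $J$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:domain} and~\ref{as:coef}, every valid pair with $\cK\ge4$ satisfies
\[
\rho\le12\,(1+a^2)(\log\cK)^\alpha\rho_0 .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\cK\ge4$. Each of the following classes contains an SRNLD with constant $J$, $\|J\|=a$, that has a valid pair $(\cK,\rho)$ with
\[
\rho\ge\frac1{4000}\,(1+a^2)(\log\cK)^\alpha\rho_0 .
\]
\begin{itemize}
\item[(i)] $f$ is a positive definite quadratic form and $\cC$ is an ellipsoid. One can take $d\le2\log\cK+1$.
\item[(ii)] $f=0$ and $\cC$ is a smooth convex body, of unrestricted dimension.
\item[(iii)] The dimension $d\ge3$, the body $\cC$ and the matrix $J$ are prescribed arbitrarily, and $f\in C^\infty(\cC)$.
\end{itemize}
In particular, $\sup\rho_J/\rho_0=\infty$ in each class.
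\end{theorem}

For the mixing time $t_{\rm mix}(\varepsilon):=\inf\{t:\delta(t)\le\varepsilon\}$, the same proofs give the following.

\begin{corollary}\label{cor:mix}
Let $0<\varepsilon\le e^{-3}$. Taking the infimum over all SRNLDs satisfying Assumptions~\ref{as:domain} and~\ref{as:coef}, or over any one of the classes (i)--(iii), we have
\[
\frac19\,\frac{(\log\frac1\varepsilon)^{1-\alpha}}{1+a^2}\ \le\ \inf\rho_0\,t_{\rm mix}(\varepsilon)\ \le\ 1400\,\frac{(\log\frac1\varepsilon)^{1-\alpha}}{1+a^2}.
\]
\end{corollary}

When $J=0$, the first eigenfunction shows that $\delta(t)\ge e^{-\rho_0t}$, so $\rho_0t_{\rm mix}(\varepsilon)\ge\log\frac1\varepsilon$.

For the Gaussian $\mathcal N(0,H^{-1})$ on $\R^d$ and constant $J$, the spectral gap is the smallest real part $\gamma(H,J)$ of an eigenvalue of $(I+J)H$; see \cite{LNP}. Here the dimension plays the role of $\log\cK$.

\begin{theorem}\label{thm:gauss}
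Let $d\ge2$. Taking the supremum over positive definite $H$ and anti-symmetric $J$ in $\R^{d\times d}$ with $\|J\|\le a$, we have
\[
\frac1{36}(1+a^2)\,d^\alpha\ \le\ \sup\frac{\gamma(H,J)}{\lambda_{\min}(H)}\ \le\ 8(1+a^2)\,d^\alpha .
\]
\end{theorem}

\begin{remark}
The first experiment in \cite{DFTWZ} uses the unit ball of $\R^3$ and a constant matrix of norm $\sqrt2$. For that body and matrix, the largest gain over all targets is of order $(\log\cK)^\alpha$ with $\alpha\approx0.608$. The iteration complexity in \cite{DFTWZ} is expressed through $\rho_J$ and treats $\cK$ as a constant. Theorem~\ref{thm:upper} shows that the two cannot be separated: a gain $g=\rho/\rho_0$ forces $\max\{\cK,4\}\ge\exp\big((g/(12(1+a^2)))^{1/\alpha}\big)$. We have not optimized the universal constants.
\end{remark}

\subsection{The upper bound}\label{sec:upper}

The first lemma is the usual consequence of a sector condition.

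\begin{lemma}\label{lem:sector}
$\displaystyle\int_0^\infty\delta_2(t)\,dt\ge\frac1{(1+a^2)\rho_0}$.
\end{lemma}

\begin{proof}
Norms are taken in $L^2(\mu)$. Choose a real $g$ with $\Pi g=0$, $\|g\|=1$ and $\|\nabla g\|^2=\rho_0$. The function $u=\int_0^\infty P_tg\,dt$ satisfies $\mathcal E_J(u,v)=\langle g,v\rangle$ for all $v\in H^1(\cC)$. Since $|(I+J)\xi|^2=|\xi|^2+|J\xi|^2$, the choice $v=g$ gives $1\le(1+a^2)\rho_0\|\nabla u\|^2$. The choice $v=u$ gives $\|\nabla u\|^2=\langle g,u\rangle\le\int_0^\infty\delta_2(t)\,dt$.
\end{proof}

The second lemma uses the logarithmic convexity argument of \cite{Miller}; see \cite[Theorem 1 and Lemma 2]{ACM} for a version with the same exponent.

\begin{lemma}\label{lem:time}
If $\ell\ge1$ and $\delta(T)\le e^{-3\ell}$, then $\displaystyle T\ge\frac{\ell^{1-\alpha}}{3(1+a^2)\rho_0}$.
\end{lemma}

\begin{proof}
By \eqref{eq:interp}, $\delta_2(t)\le e^{-\ell}$ for $t\ge T$. The sesquilinear extension of $\mathcal E_J$ satisfies $|\mathrm{Im}\,\mathcal E_J(u,u)|\le a\re\mathcal E_J(u,u)$. Hence $-\cL$ is m-sectorial with half-angle $\alpha\pi/2$, and $P_z$ is holomorphic and contractive for $|\arg z|<(1-\alpha)\pi/2$ \cite[Theorem IX.1.24]{Kato}.

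The function $\zeta\mapsto P_{T\zeta^{1-\alpha}}-\Pi$ is therefore holomorphic on $\{\re\zeta>0\}$. Its norm is at most $1$ there, and at most $e^{-\ell}$ on $[1,\infty)$. The sine maps the strip $\{0<\re z<\pi/2\}$ conformally onto $\{\re\zeta>0\}\setminus[1,\infty)$. So the harmonic measure of the slit, seen from $\zeta\in(0,1]$, is $\frac2\pi\arcsin\zeta\ge\frac2\pi\zeta$. The two-constants theorem at $\zeta=1/\ell$ yields
\[
\delta_2(t_*)\le e^{-2/\pi},\qquad t_*:=T\ell^{-(1-\alpha)}.
\]
By submultiplicativity, $\int_0^\infty\delta_2\le t_*/(1-e^{-2/\pi})\le3t_*$. Now apply Lemma~\ref{lem:sector}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:time} with $\ell=\log\cK$ and $T=4\ell/\rho$.
\end{proof}

\subsection{Gaussian targets}\label{sec:gauss}

Let $\sJ_1=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and let $\sJ_n$ be the direct sum of $n$ copies of $\sJ_1$. All our examples come from the following matrices.

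\begin{lemma}\label{lem:matrix}
For every $n\ge1$ there is a positive definite $H\in\R^{2n\times2n}$ such that, with $M:=H^{1/2}(I+a\sJ_n)H^{1/2}$,
\begin{equation}\label{eq:matrix}
\lambda_{\min}(H)\le\frac2{(1+a^2)n^\alpha},\qquad\|H\|\le e^{10n},\qquad\|e^{-6nM}\|\le e^{-n}.
\end{equation}
Moreover, $\|e^{-tM}\|\le e^{n-t/6}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a fractional Jordan block.} Let $N$ be the $n\times n$ matrix with ones on the subdiagonal and zeros elsewhere. Set
\[
F=(I-N)^{-\alpha},\qquad S=\tfrac12(F+F^\top),\qquad A=a^{-1}S^{-1/2}(F-S)S^{-1/2}.
\]
Since $F$ is Toeplitz with integrable symbol $(1-e^{i\phi})^{-\alpha}$,
\[
v^*Fv=\frac1{2\pi}\int_0^{2\pi}(1-e^{i\phi})^{-\alpha}\Big|\sum_jv_je^{ij\phi}\Big|^2d\phi,\qquad v\in\mathbb C^n .
\]
Write $1-e^{i\phi}=2e^{i\psi}\cos\psi$ with $|\psi|<\pi/2$. The argument of the symbol is at most $\alpha\pi/2=\arctan a$ in absolute value. Its real part is $\cos(\alpha\psi)/(2\cos\psi)^\alpha\ge1/2$, by concavity of $\log\cos$. Therefore $S\succeq I/2$, the anti-symmetric matrix $A$ is well defined with $\|A\|\le1$, and
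\[
F=S^{1/2}(I+aA)S^{1/2}.
\]
The $m$-th row of $F$ has sum $\prod_{j=1}^{m-1}(1+\alpha/j)\ge\prod_{j=1}^{m-1}(1+1/j)^\alpha=m^\alpha$. Testing $S$ on the vector of ones gives
\begin{equation}\label{eq:Smax}
\lambda_{\max}(S)\ge\frac1n\sum_{m=1}^nm^\alpha\ge\frac{n^\alpha}2 .
\end{equation}
The binomial series gives $F^{-1}=I-\sum_{k\ge1}c_kN^k$ with $c_k\ge0$ and $\sum c_k\le1$. Conjugation by $\mathrm{diag}(2^{-j})$, whose condition number is $2^{n-1}$, replaces $N$ by $N/2$. Thus
\begin{equation}\label{eq:Fdecay}
\|F^{-1}\|\le2,\qquad\|e^{-tF^{-1}}\|\le\min\{1,\,2^{n-1}e^{-t/2}\}.
\end{equation}

\emph{Step 2: dilation.} Let $D=(I+A^2)^{1/2}$, a symmetric contraction that commutes with $A$. With $\epsilon=e^{-5n}$, define
\[
\sJ=\begin{pmatrix}-A&-D\\D&A\end{pmatrix},\qquad
H=\begin{pmatrix}(1+a^2)^{-1}S^{-1}&0\\0&\epsilon^{-2}I\end{pmatrix}.
\]
Then $\sJ^\top=-\sJ$ and $\sJ^2=-I$. So $\sJ$ is orthogonally conjugate to $\sJ_n$, and we may work with $\sJ$ instead. The two bounds on $H$ follow from \eqref{eq:Smax} and $S\succeq I/2$. In block form,
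\[
M=\begin{pmatrix}M_1&-B\\B^\top&M_2\end{pmatrix},\qquad
B=\frac{a\,S^{-1/2}D}{\epsilon\sqrt{1+a^2}},\qquad M_2=\epsilon^{-2}(I+aA).
\]
Uniformly in $a$, we have $\|B\|\le2/\epsilon$, $\|M_2^{-1}\|\le\epsilon^2$ and $\|e^{-tM_2}\|=e^{-t/\epsilon^2}$. Since $(I+a\sJ)^{-1}=(I-a\sJ)/(1+a^2)$, the upper left block of $M^{-1}$ is $F$. By the Schur complement formula,
\begin{equation}\label{eq:schur}
M_1+BM_2^{-1}B^\top=F^{-1}.
\end{equation}

\emph{Step 3: decay.} Let $y=(y_1,y_2)$ solve $\dot y=-My$ with $|y(0)|=1$. Since $M+M^\top=2H$, we have $|y(t)|\le1$. Duhamel's formula for $y_2$ gives $|y_2(t)|\le e^{-t/\epsilon^2}+2\epsilon$.

Put $z=y_1+BM_2^{-1}y_2$, so that $|z-y_1|\le2\epsilon$ and $|z(0)|\le2$. By \eqref{eq:schur},
\[
\dot z=-F^{-1}y_1=-F^{-1}z+F^{-1}(z-y_1).
\]
Hence \eqref{eq:Fdecay} gives $|z(t)|\le2^ne^{-t/2}+4\epsilon t$, and altogether
\[
|y(t)|\le2^ne^{-t/2}+e^{-t/\epsilon^2}+4\epsilon(1+t).
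\]
At $t=6n$ the right side is at most $(2e^{-2}+e^{-5}+28e^{-4})e^{-n}<e^{-n}$. The last assertion follows by submultiplicativity.
\end{proof}

The upper bound in Theorem~\ref{thm:gauss} is a finite-dimensional relative of the classical results linking the angle of a numerical range to a Schatten exponent \cite[Chapter V]{GK}. We derive it from the Crouzeix--Palencia theorem \cite{CP}: if $\varphi$ is holomorphic near the numerical range $W(G)$ of a matrix $G$, then $\|\varphi(G)\|\le(1+\sqrt2)\sup_{W(G)}|\varphi|$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
For the lower bound, use Lemma~\ref{lem:matrix} with $n=\lfloor d/2\rfloor\ge d/3$. If $d$ is odd, append an uncoupled coordinate of curvature $1$. Then $\gamma(H,J)\ge1/6$, and the bound follows from \eqref{eq:matrix}.

For the upper bound, let $G=H^{-1/2}(I+J)^{-1}H^{-1/2}$. Scale $H$ so that $G$ has spectral radius $1$, which implies $\gamma(H,J)\le1$. The symmetric part of $(I+J)^{-1}$ is $(I-J^2)^{-1}\succeq I/(1+a^2)$, so
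\[
1/\lambda_{\min}(H)\le(1+a^2)\|G\|.
\]
It remains to show that $\|G\|\le8d^\alpha$. The set $W(G)$ avoids $0$ and lies in $\{|\arg z|\le\alpha\pi/2\}$. Fix $\beta\in(\alpha,1)$. Let $g_1,\dots,g_d$ be the eigenvalues of $G$, with multiplicity, and let $\zeta_k=g_k^{1/\beta}$. Define
\[
b(\zeta)=\prod_{k=1}^d\frac{\zeta-\zeta_k}{\zeta+\overline{\zeta_k}},\qquad
\varphi(z)=z\big(1-b(z^{1/\beta})\big),\qquad|\arg z|<\beta\pi/2 .
\]
The Cayley--Hamilton theorem gives $\varphi(G)=G$. For $\re\zeta>0$, every factor of $b$ has modulus at most $1$. Hence $|1-b(\zeta)|\le2$, and also $|1-b(\zeta)|\le2d/(|\zeta|-1)$ when $|\zeta|>1$. Using the first bound for $|\zeta|\le d+1$ and the second otherwise, we get $|\varphi|\le2(d+1)^\beta$. Letting $\beta\downarrow\alpha$ yields $\|G\|\le2(1+\sqrt2)(d+1)^\alpha\le8d^\alpha$.
\end{proof}

We next impose the constraint. We take the body to be a sublevel set of $f$, so that the skew reflection pushes in the direction of the drift.

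\begin{proposition}\label{prop:ellipsoid}
Let $H$ be as in Lemma~\ref{lem:matrix} and let $R=e^{12n}$. The SRNLD with $f(x)=\frac12x^\top Hx$ and $J=a\sJ_n$ on $\cD=\{x:x^\top Hx\le R^2\}$ satisfies
\[
\delta(180n)\le\tfrac12e^{-n},\qquad\rho_0\le\frac4{(1+a^2)n^\alpha}.
\]
\end{proposition}

\begin{proof}
Let $Y=H^{1/2}X$. Its stationary law is that of a standard Gaussian $\xi\in\R^{2n}$ conditioned on $|\xi|\le R$. This law is rotation invariant, with second moment at least $2n-\E|\xi|^4/R^2\ge n$. So $\mu$ has covariance at least $H^{-1}/2$. A linear test function gives $\rho_0\le2\lambda_{\min}(H)$, which proves the second claim.

On $\partial\cD$, the vector $\nu^J(x)$ is a positive multiple of $-(I+J)Hx$. Therefore
\begin{equation}\label{eq:Y}
dY_t=-MY_t\,(dt+d\Lambda_t)+\sqrt2\,H^{1/2}dW_t,
\end{equation}
where $\Lambda$ is continuous, non-decreasing, and increases only when $|Y_t|=R$. Set $\tau=90n$, and note that $\tr H\le e^{11n}$.

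We first show that the process leaves the boundary region. Define
\[
Z=I+\int_0^\infty e^{t/6}e^{-tM^\top}e^{-tM}\,dt .
\]
Lemma~\ref{lem:matrix} gives $I\preceq Z\preceq(1+6e^{2n})I\preceq e^{4n}I$. Differentiating the integrand shows that
\[
M^\top Z+ZM=2H+I+(Z-I)/6\succeq Z/6 .
\]
In It\^o's formula for $Y_t^\top ZY_t$, the $d\Lambda$ term is thus non-positive. From every starting point,
\[
\E|Y_\tau|^2\le e^{4n}\big(e^{-\tau/6}R^2+12\tr H\big)\le13e^{15n}.
\]
Since $M+M^\top\succeq0$, the process $|Y_t|^2+2(2\tau-t)\tr H$ is a non-negative supermartingale on $[\tau,2\tau]$. The probability of touching the boundary during this interval is therefore at most
\[
(13e^{15n}+180n\,e^{11n})/R^2\le17e^{-9n}.
\]

Outside this event, $Y$ agrees on $[\tau,2\tau]$ with the solution of \eqref{eq:Y} without $\Lambda$, started at $Y_\tau$. Given $Y_\tau=y$, that solution has law $\mathcal N(Ey,I-EE^\top)$ at time $2\tau$, where $E=e^{-\tau M}$ and $\|E\|\le e^{-15n}$. Using $-s-\log(1-s)\le s^2$ for $0\le s\le1/2$, twice its relative entropy with respect to $\mathcal N(0,I)$ is at most
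\[
\|E\|^2R^2+2n\|E\|^4\le4e^{-6n}.
\]
By Pinsker's inequality, the $L^1$ distance between these two laws is at most $2e^{-3n}$. Conditioning $\mathcal N(0,I)$ on the ball changes it by at most $4n/R^2$ in $L^1$. Hence
\[
\delta(2\tau)\le34e^{-9n}+2e^{-3n}+4ne^{-24n}\le\tfrac12e^{-n}.\qedhere
\]
\end{proof}

\subsection{Uniform targets and fixed dimension}\label{sec:transfer}

Say that a class of dynamics \emph{simulates} a given dynamics if, for all $t,\tau,\eta>0$, it has a member whose quantities $\rho_0'$ and $\delta'$ satisfy
\[
\rho_0'\le\rho_0+\eta,\qquad\delta'(t+\tau)\le\delta(t)+\eta .
\]
This relation is transitive. An SRNLD run at \emph{speed} $s>0$ has generator $s\cL$, reversible rate $s\rho_0$ and distance function $\delta(s\,\cdot)$.

\begin{proposition}\label{prop:uniform}
The SRNLDs in class (ii) simulate the SRNLD of Proposition~\ref{prop:ellipsoid}.
\end{proposition}

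\begin{proposition}\label{prop:three}
Fix $d\ge3$, a body $\cC\subset\R^d$ as in Assumption~\ref{as:domain}, and a constant anti-symmetric $J$ with $\|J\|=a$. The SRNLDs on $\cC$ with matrix $J$, smooth potential and arbitrary speed simulate every SRNLD in $\R^{2n}$ with matrix $a\sJ_n$, for every $n$.
\end{proposition}

Both propositions are proved by a sequence of limits. Some intermediate objects are finite Markov chains, so we first set up a framework that covers them too.

A \emph{model} on a bounded open set $\Omega\subset\R^m$ consists of a non-zero integrable weight $w\ge0$, a constant anti-symmetric matrix $J$ with $\|J\|\le a$, and a closed subspace
\[
V\subset L^2(\Omega)\oplus L^2(\Omega;\R^m)
\]
of pairs of the form $(\sqrt w\,u,p)$. We require that $(\sqrt w,0)\in V$, and that every $(\sqrt w\,u,p)\in V$ has a truncation $(\sqrt w\,u_+,p')\in V$ with $\langle p,(I\pm J)p'\rangle\ge0$. In every model below, $p$ consists of weighted gradients of Sobolev functions, and the truncation is obtained by taking their positive parts. The basic example is
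\[
V(w,c)=\{(\sqrt w\,u,\sqrt c\,\nabla u):u\in H^1(\Omega)\}.
\]
An SRNLD on $\cD\subset\overline\Omega$ at speed $s$ corresponds to $V(w,sw)$ with $w=e^{-f}\mathbf 1_\cD$.

For $h>0$ and $g\in L^2(\Omega)$, the Lax--Milgram theorem gives a unique $(\phi,p)\in V$ such that
\begin{equation}\label{eq:resolvent}
\langle\phi,\phi'\rangle+h\langle p,(I+J)p'\rangle=\langle g,\phi'\rangle\qquad\text{for all }(\phi',p')\in V .
\end{equation}
Write $\cR_hg=\phi$. On the closure of the first components of $V$, we have $\cR_h=(I-h\cL)^{-1}$ for an m-sectorial operator $-\cL$ of half-angle $\alpha\pi/2$ \cite[Theorem 2.1]{AtE}. On the orthogonal complement, $\cR_h=0$. Let $P_t$ be $e^{t\cL}$ extended by zero. For a fixed $\vartheta\in(\alpha\pi/2,\pi/2)$, the Dunford integral and dominated convergence give
\begin{equation}\label{eq:euler}
\|P_t-\cR_{t/j}^{\,j}\|\le C_{a,\vartheta}\int_{\arg z=\pm\vartheta}\big|e^{-z}-(1+z/j)^{-j}\big|\frac{|dz|}{|z|}\longrightarrow0\qquad(j\to\infty),
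\end{equation}
uniformly over all models.

Let $\mu\propto w\,dx$. Through $u\mapsto\sqrt w\,u$, these operators also act on $L^2(\mu)$. Testing \eqref{eq:resolvent} with the truncation shows that $\cR_h$ and its adjoint preserve positivity, and both fix the constants. So $P_t$ is a Markov operator that preserves $\mu$. We define $\delta(t)$ as before, and let $\rho_0$ be the infimum of $\|p\|^2/\mathrm{dist}(\phi,\R\sqrt w)^2$ over $(\phi,p)\in V$.

The next lemma is a compact form of Mosco convergence \cite{Mosco}. Condition (c) lets us pass from $L^2$ to the worst starting point.

\begin{lemma}\label{lem:limit}
Let $(w_k,J,V_k)$ and $(w,J,V)$ be models on $\Omega$, with $w_k\to w$ in $L^1$. Let $\chi$ be an orthogonal projection of $L^2(\Omega;\R^m)$ that commutes with $J$ and fixes the second components of $V$. Suppose that:
\begin{itemize}
\item[(a)] every element of a dense subset of $V$ is a strong limit of elements of $V_k$;
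\item[(b)] every bounded sequence $(\phi_k,p_k)\in V_k$, along any subsequence of indices, has a further subsequence with $\phi_k\to\phi$ strongly, $p_k\rightharpoonup p$ weakly and $(\phi,\chi p)\in V$;
\item[(c)] for some $q>2$, the integrals $\int|u|^qw_k$ are bounded uniformly in $k$ and in the elements $(\sqrt{w_k}\,u,p)$ of the unit ball of $V_k$.
\end{itemize}
Then the models $V_k$ simulate the model $V$.
\end{lemma}

\begin{proof}
Condition (a) gives $\limsup_k\rho_0^{(k)}\le\rho_0$.

Let $g_k\rightharpoonup g$. The solutions of \eqref{eq:resolvent} in $V_k$ with data $g_k$ are bounded. Extract a subsequence by (b), and pass to the limit using the test elements from (a). Since $\langle p,(I+J)p'\rangle=\langle\chi p,(I+J)p'\rangle$ for $(\phi',p')\in V$, the pair $(\phi,\chi p)$ solves \eqref{eq:resolvent} in $V$. Hence $\cR^{(k)}_hg_k\to\cR_hg$ strongly.

By (a) and (b), the first components of a bounded sequence in $V$ are also precompact, so $\cR_hg_k\to\cR_hg$. As the weakly convergent sequence $g_k$ was arbitrary, $\cR_h^{(k)}\to\cR_h$ in operator norm. By \eqref{eq:euler}, $P_t^{(k)}\to P_t$ in the operator norm of $L^2(\Omega)$.

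Now regard the semigroups as acting on $L^2(\mu_k)$ and $L^2(\mu)$. Let $|g_k|\le1$ on $\Omega$, and set $v_k=(P_t-\Pi)g_k$, extended by zero where $w=0$. Then $|v_k|\le\delta(t)$. The norm convergence, together with $\sqrt{w_k}\to\sqrt w$ in $L^2$, gives
\begin{equation}\label{eq:close}
\big\|(P^{(k)}_t-\Pi_k)g_k-v_k\big\|_{L^2(\mu_k)}\to0 .
\end{equation}
Along the adjoint semigroup, $\|u_t\|_{L^1}$ does not increase, and $\frac d{dt}\int u_t^2w_k=-2\|p_t\|^2$ for some $(\sqrt{w_k}\,u_t,p_t)\in V_k$. Condition (c) is a Sobolev inequality, so Nash's argument \cite{Nash} bounds the adjoint of $P_\tau^{(k)}$ from $L^1$ to $L^2$, uniformly in $k$. Equivalently, $\sup_k\|P^{(k)}_\tau\|_{L^2\to L^\infty}<\infty$. Applying $P_\tau^{(k)}$ in \eqref{eq:close}, we obtain
\[
\big\|(P^{(k)}_{t+\tau}-\Pi_k)g_k\big\|_\infty\le\|P_\tau^{(k)}v_k\|_\infty+o(1)\le\delta(t)+o(1).\qedhere
\]
\end{proof}

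\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Take an integer $k\ge R^2$. The function $r=e^{-f/k}$ has Hessian $\frac rk(\frac1kHxx^\top H-H)$, so it is concave on $\cD$. Therefore
\[
\cC_\epsilon=\{(x,y)\in\cD\times\R^k:|y|\le\epsilon r(x)\}
\]
is convex, and its uniform distribution has $x$-marginal proportional to $r^k=e^{-f}$. Equip $\cC_\epsilon$ with zero potential and the matrix $a\sJ_n\oplus0$. After rescaling $y$, this is the model on the interior of $\cC_1$ with weight $1$ and space
\[
V_\epsilon=\{(u,(\nabla_xu,\epsilon^{-1}\nabla_yu)):u\in H^1(\cC_1)\}.
\]
Let $V$ be the subspace in which $u$ does not depend on $y$. Its semigroup averages over $y$ and then applies the semigroup of Proposition~\ref{prop:ellipsoid}, so it has the same $\delta$ and $\rho_0$ as that SRNLD. Apply Lemma~\ref{lem:limit} as $\epsilon\to0$, with $\chi$ the projection onto the $x$-components. Condition (a) holds because $V\subset V_\epsilon$. Conditions (b) and (c) follow from the Rellich and Sobolev theorems on $\cC_1$.

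Finally, exhaust the interior of a fixed $\cC_\epsilon$ by increasing smooth convex bodies, and apply Lemma~\ref{lem:limit} with $\chi=I$. Condition (a) holds by restriction. Condition (c) holds because the bodies are convex, with inradius bounded below and diameter bounded above. Condition (b) follows from (c) and Rellich's theorem on interior subdomains.
\end{proof}

For Proposition~\ref{prop:three}, we use the fact that the form with matrix $a\sJ_n$ is a sum of $n$ planar forms. We replace it by finitely many planar plates joined at small contacts. In dimension at least three, the plates can all be placed parallel to one invariant plane of $J$, and the contacts can be wired together without crossings.

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let the given SRNLD have body $\cD\subset\R^{2n}$ and weight $w_0=e^{-f}\mathbf 1_\cD$. Choose a centered open square $Q\subset\R^2$ with $\cD\subset Q^n$. In each step, the constants may depend on the model being simulated.

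\emph{Step 1: filling the cube.} We claim that the models $V(w_0+\epsilon^2,w_0+\epsilon)$ on $Q^n$ simulate $V(w_0,w_0)$. Take $\chi=\mathbf 1_\cD$. For (a), keep $u$ fixed as $\epsilon\to0$. On the unit ball, $u$ is bounded in $H^1(\cD)$, and Poincar\'e's inequality gives $\|u\|^2_{H^1(Q^n)}=O(1/\epsilon)$. Thus $\epsilon^2\int_{Q^n}|u|^q=O(\epsilon^{2-q/2})\to0$ for $q\ge2$ close to $2$. Together with the Rellich and Sobolev theorems on $\cD$, this proves (b) and (c).

It now suffices to simulate a model $V(w,c)$ on $Q^n$ whose weights are bounded, bounded away from zero, and continuous almost everywhere.

\emph{Step 2: a network of plates.} Divide $Q$ into dyadic squares of side $b<1/4$. Let $[y]$ be the center of the square containing $y$, and let $B_g$ be the disc of radius $b^2$ about a center $g$. For $x=(x_1,\dots,x_n)\in Q^n$, put $[x]=([x_1],\dots,[x_n])$, $w_b(x)=w([x])$ and $c_b(x)=c([x])$. Let $V_b$ consist of the pairs
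\[
\big(\sqrt{w_b}\,U,\ \sqrt{c_b}\,(\nabla_{x_1}u_1,\dots,\nabla_{x_n}u_n)\big),
\]
where
\begin{itemize}
\item $U$ depends only on $[x]$;
\item $u_j$ belongs to $H^1(Q)$ as a function of $x_j$, and depends on each other variable $x_i$ only through $[x_i]$;
\item $u_j=U$ whenever $x_j$ lies in one of the discs $B_g$.
\end{itemize}
We claim that these models, with matrix $a\sJ_n$, simulate $V(w,c)$ as $b\to0$. Take $\chi=I$.

For (a), let $u$ be smooth on $\overline{Q^n}$. Let $\Psi:Q\to Q$ be a $2$-Lipschitz map that collapses each $B_g$ to $g$ and is the identity outside the concentric discs of radius $2b^2$. These discs have total area $O(b^2)$. The functions
\[
U(x)=u([x]),\qquad u_j(x)=u([x_1],\dots,\Psi(x_j),\dots,[x_n])
\]
define elements of $V_b$, which converge to $(\sqrt w\,u,\sqrt c\,\nabla u)$ in $L^2$.

For (b) and (c), suppose first that a function $v$ on the unit square, with mean $\bar v$, vanishes on a disc of radius $b$. Then $|\bar v|b^{1/2}\le\|v-\bar v\|_4\le C\|\nabla v\|_2$, so $\|v\|_2^2\le Cb^{-1}\|\nabla v\|_2^2$. Rescaling to squares of side $b$ and summing gives
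\begin{equation}\label{eq:contact}
\|u_j-U\|_2^2\le Cb\,\|\nabla_{x_j}u_j\|_2^2 .
\end{equation}
This also shows that $V_b$ is closed. For a dyadic mesh $\sigma\ge b$, let $\mathsf E_j^\sigma$ average over the squares of side $\sigma$ in the variable $x_j$, and let $\mathsf E^\sigma=\mathsf E_1^\sigma\cdots\mathsf E_n^\sigma$. On the unit ball of $V_b$, Poincar\'e's inequality and \eqref{eq:contact} give
\begin{equation}\label{eq:besov}
\|U-\mathsf E^\sigma U\|_2\le\sum_j\|U-\mathsf E_j^\sigma U\|_2\le C(\sigma+\sqrt b)\le C'\sqrt\sigma .
\end{equation}
Since $\mathsf E^\sigma$ has finite rank, the functions $U$ are precompact in $L^2$. If $U\to u$, then $u_j\to u$ by \eqref{eq:contact}, and so $\nabla_{x_j}u_j\rightharpoonup\nabla_{x_j}u$. This proves (b).

Define $q>2$ by $2n(\frac12-\frac1q)=\frac14$. The function $\mathsf E^{\sigma/2}U-\mathsf E^\sigma U$ is constant on cubes of side $\sigma/2$. By \eqref{eq:besov}, its $L^q$ norm is at most $C\sigma^{-1/4}\sigma^{1/2}$. Summing over dyadic $\sigma$ and using $\mathsf E^bU=U$ proves (c).

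For fixed $b$, the model $V_b$ has the following description. It has a \emph{node} $i$ for each value of $[x]$, carrying a number $U_i$ and a mass $m_i=b^{2n}w(i)$. It has a \emph{plate} $\kappa$ for each choice of $j$ and of the other $n-1$ centers. The plate carries a function $u_\kappa\in H^1(Q)$ and a positive piecewise constant weight $c_\kappa$, the corresponding slice of $b^{2n-2}c_b$. Each disc of each plate is attached to one node $i$, and $u_\kappa=U_i$ on that disc. The left side of \eqref{eq:resolvent} is
\begin{equation}\label{eq:network}
\sum_im_iU_iU_i'+h\sum_\kappa\int_Qc_\kappa\,\langle\nabla u_\kappa,(I+a\sJ_1)\nabla u'_\kappa\rangle\,dy .
\end{equation}

\emph{Step 3: placing the network in $\cC$.} Since $\|J\|=a$, there are orthonormal coordinates $(y,z)\in\R^2\times\R^{d-2}$ in which $J=a\sJ_1\oplus J'$. Write $I_r=(-r/2,r/2)^{d-2}$. Dilating $\cC$ only changes the speed. So we may assume that its interior contains disjoint translates of the box $\overline{2Q\times I_3}$, one for each plate. In the coordinates of the box of plate $\kappa$, set
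\[
\Omega_\kappa=Q\times I_1,\qquad\Omega'_\kappa=2Q\times I_2,
\]
and associate with the disc $B_g$ the rod $B_g\times I_3$.

For each node $i$, join the ends of its $n$ rods by polygonal arcs that run outside the boxes, in the interior of $\cC$. Because $d\ge3$, the arcs of different nodes can be chosen disjoint. Cover them by finite chains of small open balls, and let $O_i$ be the union of the rods and balls of node $i$. The sets $O_i$ have disjoint closures and meet $\Omega_\kappa'$ only in the rods. Each $O_i$ is a connected finite union of convex open sets, so the Poincar\'e and Sobolev inequalities hold on it. Define
\[
w_*=\sum_i\frac{m_i}{|O_i|}\mathbf 1_{O_i},\qquad
w^\epsilon=w_*+\epsilon\sum_\kappa c_\kappa(y)\mathbf 1_{\Omega_\kappa}+\epsilon^2 .
\]
Let $V_*$ be the space of pairs
\[
\Big(\sqrt{w_*}\sum_iU_i\mathbf 1_{O_i},\ \sum_\kappa\sqrt{c_\kappa}\,\mathbf 1_{\Omega_\kappa}\nabla u_\kappa\Big),
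\qquad u_\kappa\in H^1(\Omega_\kappa),\quad u_\kappa=U_i\text{ on }\Omega_\kappa\cap O_i .
\]
The model $(w_*,J,V_*)$ has the same $\delta$ and $\rho_0$ as the network. Indeed, a solution of the resolvent equation for \eqref{eq:network}, regarded as independent of $z$, solves \eqref{eq:resolvent} in $V_*$: since $J$ is block diagonal, each test element may be replaced by its average over $z$. This averaging also does not increase $\|p\|$.

We claim that the models $V(w^\epsilon,w^\epsilon/\epsilon)$ simulate $V_*$ as $\epsilon\to0$. Let $\chi$ be the indicator of $\bigcup_\kappa\Omega_\kappa\setminus\bigcup_iO_i$. On the unit ball,
\[
\int_{O_i}u^2=O(1),\quad\int_{O_i}|\nabla u|^2=O(\epsilon),\quad
\int_{\Omega_\kappa}|\nabla u|^2=O(1),\quad\int_\cC|\nabla u|^2=O(1/\epsilon).
\]
Every $\Omega_\kappa$ meets some $O_i$ in a set of positive measure. By Poincar\'e's inequality, $u$ is therefore bounded in $H^1(\Omega_\kappa)$, and $\|u\|^2_{H^1(\cC)}=O(1/\epsilon)$. Along a subsequence, $u$ converges to a constant $U_i$ in $L^2(O_i)$, and weakly to some $u_\kappa$ in $H^1(\Omega_\kappa)$. These limits agree on the overlaps. For $q\ge2$ close to $2$, we also have
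\[
\int|u|^qw_*=O(1),\qquad\int|u|^q(w^\epsilon-w_*)=O(\epsilon+\epsilon^{2-q/2})\to0 .
\]
This proves (b) and (c).

For (a), take an element of $V_*$, and extend each $u_\kappa$ to $\Omega'_\kappa$ by even reflection across the faces of $\Omega_\kappa$. The extension equals $U_i$ on $\Omega_\kappa'\cap O_i$. Choose $\Phi\in C^\infty(\cC)$ equal to $U_i$ on each $O_i$, and cutoffs $\zeta_\kappa\in C_c^\infty(\Omega'_\kappa)$ equal to $1$ on $\Omega_\kappa$. Then
\[
u=\Phi+\sum_\kappa\zeta_\kappa(u_\kappa-\Phi)\in H^1(\cC)
\]
equals $U_i$ on $O_i$ and $u_\kappa$ on $\Omega_\kappa$. Since $\nabla u=0$ where $w_*>0$, the pairs $(\sqrt{w^\epsilon}\,u,\sqrt{w^\epsilon/\epsilon}\,\nabla u)$ converge strongly to the given element.

\emph{Step 4: smoothing.} Fix $\epsilon$, and extend $w^\epsilon$ by $\epsilon^2$ outside $\cC$. Its mollifications have the form $e^{-f_k}$ with $f_k$ smooth and uniformly bounded, and they converge to $w^\epsilon$ almost everywhere. By dominated convergence and the Rellich and Sobolev theorems, Lemma~\ref{lem:limit} applies with $\chi=I$. So the SRNLDs on $\cC$ with matrix $J$, potentials $f_k$ and speed $1/\epsilon$ simulate $V(w^\epsilon,w^\epsilon/\epsilon)$. The proposition follows by transitivity.
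\end{proof}

It remains to assemble the examples.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Propositions~\ref{prop:ellipsoid}, \ref{prop:uniform} and~\ref{prop:three}, for every $n\ge1$ each of the three classes contains an SRNLD such that, for some $s>0$,
\begin{equation}\label{eq:final}
\delta(200ns)\le e^{-n},\qquad s\rho_0\le\frac5{(1+a^2)n^\alpha}.
\end{equation}
Submultiplicativity and $\delta\le2$ give
\[
\delta(t)\le2\min\{1,e^{n-t/(200s)}\}\le2e^{n/2}e^{-t/(400s)}.
\]
Take $n=\lceil\log(\cK/2)\rceil$. Since $\cK\ge4$, we have $2e^{n/2}\le\cK$ and $\log\cK\le2n\le2\log\cK+1$. Thus $(\cK,\rho)$ is valid for $\rho=1/(400s)$, and
\[
\frac\rho{\rho_0}\ge\frac{(1+a^2)n^\alpha}{2000}\ge\frac{(1+a^2)(\log\cK)^\alpha}{4000}.
\]
Since $\rho_J\ge\rho$, letting $\cK\to\infty$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
The lower bound is Lemma~\ref{lem:time} with $\ell=\frac13\log\frac1\varepsilon$. For the upper bound, use \eqref{eq:final} with $n=\lceil\log\frac1\varepsilon\rceil\le\frac43\log\frac1\varepsilon$. This gives $\rho_0t_{\rm mix}(\varepsilon)\le1000\,n^{1-\alpha}/(1+a^2)$.
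\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under $\|J\|\le a$, the largest gain that a bound $\cK e^{-\rho t}$ for SRNLD can show over the reversible rate is of order $(1+a^2)(\log\cK)^{\frac2\pi\arctan a}$. This order is unchanged if one restricts to truncated Gaussians, to uniform targets, or to a single body and a single constant matrix in dimension at least three. A bounded perturbation therefore allows unbounded acceleration, but gains far beyond $1+a^2$ require a very large prefactor.

Our results concern the continuous-time dynamics, and we make no claim about the cost of discretizing the examples, which are stiff. We also leave open whether $\rho_J/\rho_0$ is bounded in terms of $\|J\|$ in the plane, where the wiring argument is unavailable, and whether the Gaussian bound of order $(1+a^2)d^\alpha$ extends to all log-concave targets.

\end{document}
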